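# KERNEL RANDOM MATRICES OF CONCENTRATED DATA: THE EXACT SMOOTHNESS NEEDED FOR LINEARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seddik, Tamaazousti and Couillet showed that, for a mixture of concentrated vectors and a $C^3$ kernel function, the centered kernel matrix is within $n^{-1/2+\gamma}$ of a spiked random matrix in operator norm. This paper determines how much smoothness such a linearization needs. The data are $n$ independent vectors of $\mathbb R^p$, drawn from finitely many classes with a Poincaré inequality, bounded means and non-degenerate covariances ($\operatorname{tr}C_aC_b\ge cp$). We give an explicit equivalent that is affine in the inner products, with coefficients depending on the norms. Its error is bounded by second differences of the kernel function, with no logarithmic loss. For $n\asymp p$ and a continuous kernel function of polynomial growth, the expected error vanishes for all such data *if and only if* the function is Zygmund smooth on $(0,\infty)$, a condition weaker than $C^1$. For $0<\alpha\le1$, the error is $O(n^{-\alpha/2})$ for all such data if and only if the function is locally $C^{1,\alpha}$ there. When the classes are also Lipschitz images of Gaussian vectors, as for GANs, a sharper bound covers discontinuous kernels.

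***Index Terms***— Kernel methods, random matrix theory, concentration of measure, Stein's method, GANs.

## 1. INTRODUCTION

Spectral clustering and many other kernel methods see the data only through the matrix $K_{ij}=f(|x_i-x_j|^2/p)$. When the dimension $p$ and the sample size $n$ are both large, their analysis starts by replacing $K$ with a matrix that is affine in the inner products $x_i^\top x_j$. To preserve isolated eigenvalues and their eigenvectors, one asks for a small error in operator norm.

El Karoui [2] obtained the first such equivalent, and Couillet and Benaych-Georges [3] treated Gaussian mixtures. The authors of [1] reached mixtures of concentrated vectors, which include the outputs of Lipschitz generative networks. These results expand $f$ to third order.

For rougher kernels, the available results are of other kinds. Do and Vu [4] need only differentiability at one point, but obtain only the limiting spectral distribution. Hermite expansions handle inner-product kernels of data with independent coordinates [5, 6]. Concentration arguments give low-rank approximations of radial kernel matrices [8]. For Lipschitz kernels they give $\|K-\mathbb EK\|=O(n/\sqrt p)$ [7], which diverges when $n\asymp p$. Decoupling gives general norm bounds with logarithmic factors [9], recently applied to thresholded inner products of Gaussian or spherical data [10, 11].

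This paper identifies the exact class of kernel functions for which the linearization holds. Under a concentration hypothesis weaker than that of [1], and one added non-degeneracy condition on the covariances, we bound the error by second differences of $f$ (Theorem 1). We then prove the converse for continuous $f$ and $n\asymp p$ (Theorem 2). The statement of [1] is recovered with a better rate and without the added condition (Corollary 1). For Lipschitz images of Gaussian vectors we also treat discontinuous kernels (Theorem 3).

*Notation*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $|\cdot|_F$ the Frobenius norm. For a random scalar, vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or Frobenius norm. $\mathbb E_x$ integrates over $x$ only. $N$ is a standard Gaussian variable independent of everything else. Constants $C,c>0$ depend only on $k$ and $L$ below, and also on $f$ when $f$ is declared fixed.

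**Remark 1.** *The hypothesis of [1] asks that $[y_1,\dots,y_m]$ be concentrated with the same constants for every number $m$ of independent samples. Any such dimension-free concentration implies a Poincaré inequality, with a constant depending only on the concentration profile [12]. We therefore assume only the Poincaré inequality.*

## 2. MODEL SETTING AND ASSUMPTIONS

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent, each following one of the laws $\mu_1,\dots,\mu_k$. The law $\mu_a$ has mean $m_a$ and covariance $C_a$. Put $X=[x_1,\dots,x_n]$ and
$$K=\big\{f(|x_i-x_j|^2/p)\big\}_{i,j=1}^n .$$
Fix a constant $L\ge1$.

**Assumption 1** (Concentration and growth rate)**.** *We have $2\le n\le p^L$, and for each class $a$:*

*i. $\operatorname{Var}_{\mu_a}F\le L^2\,\mathbb E_{\mu_a}|\nabla F|^2$ for all $C^1$ functions $F$;*

*ii. $|m_a|\le L$.*

Since $K$ is translation invariant, item ii only restricts the differences between the means, as in [1].

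**Assumption 2** (Non-degeneracy)**.** *For all $a,b$, $\ \sigma_{ab}^2\equiv\frac4p\operatorname{tr}C_aC_b\ge1/L$.*

This condition is not in [1]. It says that inner products do fluctuate on the scale $\sqrt p$, and these fluctuations are what smooths a rough kernel. It holds, for instance, if the eigenvalues of the covariances are bounded below.

Let $\tau_{ab}=(\mathbb E_{\mu_a}|x|^2+\mathbb E_{\mu_b}|x|^2)/p$. Since $\|C_a\|\le L^2$, Assumptions 1 and 2 keep these numbers in a compact subinterval of $(0,\infty)$. They need not be close to one another.

**Assumption 3** (Kernel function)**.** *$f:\mathbb R\to\mathbb R$ is Borel and bounded in absolute value by a polynomial.*

A kernel function given on $\mathbb R_+$ may be extended in any such way.

## 3. MAIN RESULTS

We replace the Taylor coefficients of $f$ by those of a Gaussian smoothing. These are the first two Hermite coefficients, as in [5], but computed at a point that depends on the observed norms. Let
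$$f_{ab}(s)=\mathbb Ef\big(s+\sigma_{ab}N/\sqrt p\big),\qquad s_{ij}=\frac{|x_i|^2+|x_j|^2}{p}.$$
For $x_i\sim\mu_a$ and $x_j\sim\mu_b$, define $H_{ij}=f_{ab}(s_{ij})$ and
$$\hat K_{ij}=H_{ij}-\frac2p f'_{ab}(s_{ij})\,x_i^\top x_j\quad(i\ne j),\qquad \hat K_{ii}=f(0).\tag{1}$$
The laws $\mu_a$ enter this formula only through the traces $\operatorname{tr}C_aC_b$. Smoothness is measured by
$$\omega(f,h)=\sup_{s\in\mathbb R,\ |u|\le h}|f(s+u)-2f(s)+f(s-u)|.$$

**Theorem 1** (Random matrix equivalent)**.** *Under Assumptions 1–3,*
$$\mathbb E\|K-\hat K\|\le C\Big(\sqrt{\frac np}+\frac np\Big)\sup_{1/p\le h\le1/\sqrt p}\frac{\omega(f,h)}h .\tag{2}$$

The bound is non-asymptotic, so $f$ may depend on $n$ and $p$. If $f''$ is bounded, the error is $O(n^{-1/2})$ for $n\asymp p$, and it still vanishes for $n=o(p^{3/2})$. For a narrow kernel $f(s)=\beta^{-1}\varphi(\beta(s-\tau))$ with $\varphi''$ bounded and $n\asymp p$, it vanishes whenever $\beta=o(\sqrt p)$.

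The next result shows that (2) captures the right notion of smoothness. Call a sequence of models *admissible* if $p\to\infty$, $n\asymp p$, and Assumptions 1 and 2 hold with fixed $k$ and $L$.

**Theorem 2** (Exact smoothness)**.** *Let $f$ be fixed and continuous, and let it satisfy Assumption 3. Let $0<\alpha\le1$. Then $\mathbb E\|K-\hat K\|$ is, along every admissible sequence,*

*i. $o(1)$ if and only if*
$$f(s+h)-2f(s)+f(s-h)=o(h)\quad\text{as }h\to0,\text{ locally uniformly in }s>0;\tag{3}$$

*ii. $O(n^{-\alpha/2})$ if and only if $f$ has a locally $\alpha$-Hölder derivative on $(0,\infty)$;*

*iii. $o(n^{-1/2})$ if and only if $f$ is affine on $(0,\infty)$.*

*The "only if" parts use only centered Gaussian data with scalar covariance. They remain true if $\hat K$ is replaced by any matrix whose $(i,j)$ entry is affine in $x_i^\top x_j$, with coefficients that are arbitrary measurable functions of $|x_1|,\dots,|x_n|$.*

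Condition (3) defines Zygmund's smooth functions [20]. It holds for all $C^1$ functions, and for some that are differentiable almost nowhere.

When the classes have nearly equal traces, the equivalent takes a spiked form. Write $P=I_n-\frac1n1_n1_n^\top$ and $c_f=f(0)-f(\tau)+\tau f'(\tau)$.

**Corollary 1** (Spiked forms)**.** *Let Assumptions 1 and 3 hold, with $f$ fixed and $n\asymp p\to\infty$.*

*i. Suppose that Assumption 2 holds, that all $\tau_{ab}\to\tau$, and that $f$ is $C^1$ near $\tau$. Then*
$$\Big\|K-\Big(H-\tfrac2pf'(\tau)X^\top X+c_fI_n\Big)\Big\|\to0\quad\text{in probability},$$
*and $H$ is within $o_{\mathbb P}(1)$ of a matrix of rank $O(\log^2n)$.*

*ii. Suppose that $\tau_{ab}=\tau+O(p^{-1/2})$, where $\tau$ may depend on $n$. Suppose that $f$ has three bounded derivatives within a fixed distance of the values of $\tau$. Put $\psi_i=|x_i|^2/p-\tau/2$ and $\Sigma_{ij}=\operatorname{tr}(C_aC_b)/p^2$. Then, without Assumption 2,*
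$$\Big\|P\Big[K+\tfrac2pf'(\tau)X^\top X-f''(\tau)(\psi\psi^\top+2\Sigma)-c_fI_n\Big]P\Big\|=O_{\mathbb P}\Big(\frac{\log n}{\sqrt n}\Big).$$
*Under the concentration hypothesis of [1], the bound is $O_{\mathbb P}(\sqrt{\log n/n})$.*

Up to terms of norm $O_{\mathbb P}(n^{-1/2})$, the equivalent in item ii is that of [1, Theorem 1], written compactly.

**Remark 2** (Finitely many spikes do not suffice)**.** Take $x_i\sim\mathcal N(0,I_p)$, $n=p$ and $f(s)=|s-2|^{1+\alpha}$ with $0<\alpha<1$. Put $\xi_i=(|x_i|^2-p)/\sqrt p$. For bounded continuous $u,v$, the central limit theorem and Chebyshev's inequality give, in probability,
$$\frac{p^{(1+\alpha)/2}}{n^2}\sum_{i\ne j}u(\xi_i)v(\xi_j)K_{ij}\to\mathbb E[u(\xi)v(\xi')G(\xi+\xi')].$$
Here $\xi,\xi'$ are independent $\mathcal N(0,2)$ and $G(s)=\mathbb E|s+2N|^{1+\alpha}$. The kernel $G(s+s')$ has infinite rank. Otherwise $G''$ would be a nonzero exponential polynomial vanishing at $\pm\infty$, which is impossible. So for each fixed $m$, the $m$-th singular value of $K$ is at least of order $n^{(1-\alpha)/2}$. No equivalent of the form used in [1], a bounded matrix plus one of bounded rank, exists for this kernel.

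## 4. APPLICATION TO GAN-GENERATED DATA

For the motivating example of [1], only the largest scale in (2) matters.

**Theorem 3** (Measurable kernels)**.** *Let Assumptions 1–3 hold. Suppose that each $\mu_a$ is the law of $\mathcal G_a(z)$, with $z$ a standard Gaussian vector and $\mathcal G_a$ an $L$-Lipschitz map. Then*
$$\mathbb E\|K-\hat K\|\le C\Big(\sqrt n+\frac n{\sqrt p}\Big)\omega(f,p^{-1/2}),\qquad \mathbb E\|K-H\|\le C\Big(\sqrt n+\frac n{\sqrt p}\Big)\sup|f| .$$

For example, $f=1_{(-\infty,r]}$ gives the adjacency matrix of a neighborhood graph. For $n\asymp p$, this matrix is within $O(\sqrt n)$ of $H$, which depends only on the norms and classes of the points. The lower bound (18) below shows that the order $\sqrt n$ is attained. Note that Assumption 2 forces the latent dimension to be at least $cp$.

## 5. PROOFS

We split $f$ into dyadic frequencies. The Poincaré inequality bounds the contribution of each frequency, but these bounds cannot be summed. Lemma 3 provides the gain that makes them summable.

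In Sections 5.1–5.3, $x$ and $y$ are independent and follow two of the laws $\mu_a$, possibly the same. Every statement also holds with their roles exchanged. Their covariances are $C_x,C_y$, and
$$m=\mathbb Ey,\quad \sigma^2=\tfrac4p\operatorname{tr}C_xC_y,\quad w=w(x,y)=-\frac{2x^\top y}{\sqrt p},\quad \xi(x)=\frac{|x|^2-\mathbb E|x|^2}{\sqrt p}.$$
The variable $\xi(y)$ is defined likewise. The $x_i,y_j$ $(i,j\le n)$ now denote independent copies of $x,y$. We put
$$X=[x_1,\dots,x_n],\qquad \nu=1+\max_i|x_i|/\sqrt p,\qquad \Delta=\sqrt n+n/\sqrt p .$$

### 5.1. Tools

Apply the Poincaré inequality to the signed $(q/2)$-th power of $F$ minus its median. This gives the standard bound
$$\|F-\mathbb EF\|_q\le Cq\|\nabla F\|_q,\qquad q\ge2.\tag{4}$$
By mollification, it holds for Lipschitz $F$ with the Lipschitz constant on the right. Thus $\|v^\top x\|_q\le Cq|v|$, $\|x\|_q\le C(\sqrt p+q)$ and $\|\xi\|_q\le Cq(1+q/\sqrt p)$. In particular $\xi$, $w$ and $\nu$ have bounded moments of each fixed order. For a matrix $A$ and a scalar function $u(x)$, (4) and Hölder's inequality give
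$$\|x^\top Ax-\operatorname{tr}C_xA\|_2\le C|A|_F,\qquad |\mathbb E[ux]|+\|\mathbb E[uxx^\top]\|\le C\|u\|_2.\tag{5}$$

We use the Stein kernel of Courtade, Fathi and Pananjady [13]. Let $V$ be a $C^1$ vector field such that $V$ and $\nabla V$ have polynomial growth. The Poincaré inequality gives $|\mathbb E(y-m)^\top V(y)|\le C\sqrt p\,\|\nabla V\|_2$. By the Riesz theorem there is a matrix $S(y)$ such that, for all these $V$,
$$\mathbb E(y-m)^\top V=\mathbb E\langle S,\nabla V\rangle,\qquad \|S\|_2\le C\sqrt p.\tag{6}$$
Linear fields show that $\mathbb ES=C_y$. Hence $T=\frac4p\operatorname{tr}(C_xS)$ satisfies, by (5),
$$\mathbb ET=\sigma^2,\qquad\|T\|_2\le C,\qquad\big\|\tfrac4px^\top Sx-T\big\|_2\le C/\sqrt p.\tag{7}$$

The next lemma is essentially known. Its first bound is a version in expectation of a theorem of Guédon, Litvak, Pajor and Tomczak-Jaegermann [15], whose method we follow. The second is Rudelson's [16].

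**Lemma 1** (Independent columns)**.** *Let $Y$ have independent columns $Y_1,\dots,Y_n$ in a separable Hilbert space. Put $M=\max_j|Y_j|$ and $B_q=\max_j\sup_{|u|=1}\|\langle Y_j,u\rangle\|_q$. Then*
$$(\mathbb E\|Y\|^2)^{1/2}\le\|M\|_2+C\sqrt n\,B_{12},\tag{8}$$
$$(\mathbb E\|Y\|^2)^{1/2}\le C\sqrt{\log 2n}\,\|M\|_2+C\sqrt n\,B_2.\tag{9}$$

*Proof.* For random signs $\epsilon_j$, Rudelson's inequality states that $\mathbb E_\epsilon\|\sum\epsilon_jY_j\otimes Y_j\|\le C\sqrt{\log2n}\,M\|Y\|$. Symmetrization gives $\mathbb E\|Y\|^2\le nB_2^2+C\sqrt{\log2n}\,\mathbb E[M\|Y\|]$, and (9) follows.

For (8), add zero columns so that $n$ is a power of two. Fix $I\subset\{1,\dots,n\}$. Let $Q_m(I)$ be the supremum of $\langle Yv,Yv'\rangle$ over $m$-sparse $v,v'$ in the unit ball, supported in $I$ and $I^c$ respectively.

Let $m\in\{1,2,4,\dots,n\}$ and $\delta_m=m/(4n)$. For each subset of $I$ or of $I^c$ of size at most $m$, take a $\delta_m$-net of the corresponding unit ball. These nets have at most $(Cn/m)^{2m}$ points in total. Put $l=\lfloor m/2\rfloor+1$. For a net point $v$, consider the $l$-th largest of the numbers $|\langle Yv,Y_j\rangle|/|Yv|$, with $j$ on the other side of the partition (zero if undefined). Let $\Theta_m$ be its maximum over the nets. By independence, for $\lambda>0$,
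$$\mathbb P(\Theta_m>\lambda B_{12})\le(Cn/m)^{2m}\binom nl\lambda^{-12l}\le\big[(Cn/m)^5\lambda^{-12}\big]^l .$$
Hence $\|\Theta_m\|_2\le CB_{12}(n/m)^{5/12}$.

Given $v,v'$, replace $v$ by a net point. This costs a fraction $\delta_m$ of the supremum. Then keep $v'$ only on the $\lfloor m/2\rfloor$ indices of $I^c$ where $|\langle Yv,Y_j\rangle|$ is largest. This costs at most $\sqrt m\,\Theta_m\|Y\|$. Repeating with the roles exchanged gives
$$Q_m\le(1-\delta_m)^{-2}\big(Q_{\lfloor m/2\rfloor}+2\sqrt m\,\Theta_m\|Y\|\big).$$
Since $Q_0=0$ and $\sum\delta_m\le1/2$, we get $Q_n\le C\|Y\|\sum_m\sqrt m\,\Theta_m$. Averaging over a uniformly random $I$ gives $\|Y\|^2\le M^2+4\mathbb E_IQ_n(I)$. So $\|Y\|\le M+C\,\mathbb E_I\sum_m\sqrt m\,\Theta_m$, and summing over dyadic $m$ proves (8). ∎

In particular, $\mathbb E\|X\|^2\le C(n+p)$.

The second lemma lets us treat the norm of $y$ as a constant when we differentiate.

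**Lemma 2** (Freezing the norm)**.** *Let $t\ge1$ and $q=48+\log t$. Let $F(y,b)$ and $\partial_bF(y,b)$ be continuous, of polynomial growth and $C^1$ in $y$. Suppose that, for every $b\in\mathbb R$,*
$$\|\nabla_yF(y,b)\|_q\le A,\qquad\|\nabla_y\partial_bF(y,b)\|_q\le t^2A.$$
*Then $\bar F(b)=\mathbb EF(y,b)$ satisfies $\|F(y,\xi(y))-\bar F(\xi(y))\|_{24}\le CqA$.*

*Proof.* Put $Z(b)=F(y,b)-\bar F(b)$. On an interval $I=[j,j+1]$,
$$\sup_I|Z|^q\le\int_I|Z|^q+q\int_I|Z|^{q-1}|Z'|.$$
By (4) and Hölder's inequality, $\|\sup_I|Z|\|_q\le CqA(1+qt^2)^{1/q}\le CqA$. Therefore
$$\|Z(\xi(y))\|_{24}\le\sum_I\big\|\sup_I|Z|\big\|_{48}\,\mathbb P(\xi(y)\in I)^{1/48}\le CqA,$$
because $\xi(y)$ has a bounded moment of order $96$. ∎

### 5.2. A gain for oscillating functions

For $2\le t\le\sqrt p$, put
$$\ell=t/\sqrt p,\qquad\lambda=(\log t)/t,\qquad\theta=\sqrt{\ell+\lambda}.$$
Call a smooth function $\phi$ *$t$-oscillating* if $\phi=\Psi'$ with $|\Psi|\le1/t$, $|\phi|\le1$ and $|\phi'|\le t$. Let $\mathcal B$ be a grid of mesh $t^{-2}$ in $[-t,t]$.

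**Lemma 3** (Oscillation)**.** *Let $\phi$ be $t$-oscillating and $\|u(x)\|_2\le1$.*

*i. Let $\gamma\in\mathbb R$, and let $a(x)\in\mathbb R$ and $e(x)\in\mathbb R^p$ be measurable with $|e|\le1$. Put*
$$F_b(y)=\mathbb E_x\big[u\,\sin(\gamma+e(x)^\top y)\,\phi(a(x)+b+w)\big],\qquad\Lambda=\big\|\max_{b\in\mathcal B}|\nabla F_b|\big\|_2.$$
*Then $\big\|\sup_{|b|\le t}|F_b|\big\|_2\le C(\Lambda+\lambda)$.*

*ii. For $\zeta=0$ or $\zeta=\xi$,*
$$\Big\|\sup_{b\in\mathbb R}\big|\mathbb E_x[u\,\phi(\zeta(x)+b+w)\,x]\big|\Big\|_2\le C\theta .$$

In item ii, (5) alone would only give a constant.

*Proof of i.* Since $|\partial_bF_b|\le t$, restricting $b$ to $\mathcal B$ costs at most $1/t$. We use the smooth maximum, familiar from [17]:
$$M=\frac1t\log\sum_{b\in\mathcal B}e^{tF_b},\qquad\pi_b=e^{t(F_b-M)}.$$
Both $\max_bF_b$ and $\sum_b\pi_bF_b$ are within $t^{-1}\log\#\mathcal B\le C\lambda$ of $M$. Moreover $\nabla M=\sum\pi_b\nabla F_b$. It follows that $\|M-\mathbb EM\|_2\le C\Lambda$ and $\sum|\nabla\pi_b|\le2t\max_b|\nabla F_b|$.

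Apply (6) to
$$V(y)=-\frac2{\sqrt p}\sum_{b\in\mathcal B}\pi_b(y)\,\mathbb E_x\big[u\sin(\gamma+e^\top y)\,\Psi(a+b+w)\,x\big].$$
The left side of (6) is at most $t^{-1}\|w-\mathbb E_yw\|_2\le C/t$ in absolute value. The right side has three terms.

- Differentiating $\pi_b$ contributes at most $Cp^{-1/2}t^{-1}\,\mathbb E\big[|S|_F\sum|\nabla\pi_b|\big]\le C\Lambda$, by (5).
- Differentiating the sine contributes at most $2p^{-1/2}t^{-1}\|S^\top x\|_2\le C/t$.
- Differentiating $\Psi$ produces the factor $\frac4px^\top Sx$. By (7), this term equals $\mathbb E[T\sum\pi_bF_b]+O(p^{-1/2})$.

Since $p^{-1/2}\le1/t$, we obtain $|\mathbb E[TM]|\le C(\Lambda+\lambda)$. Also, $|\mathbb E[TM]-\sigma^2\mathbb EM|\le\|T\|_2\|M-\mathbb EM\|_2\le C\Lambda$. Assumption 2 then gives $\|M\|_2\le C(\Lambda+\lambda)$. Applying this to $u$ and to $-u$ proves i.

*Proof of ii.* Fix $a(x)$ and $e(x)$ with $|e|\le1$, and let $0<\eta\le1$. Let $\mathfrak n\le1$ be the supremum of the norms, from $L^2(x)$ to $L^2(y)$, of the integral operators with kernels
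$$\sin(\gamma+\eta\,e(x)^\top y)\,\phi(a(x)+b(y)+w).$$
The supremum runs over $\gamma\in\mathbb R$ and measurable $b$ with $|b|\le t$. With $\eta e$ in place of $e$,
$$\nabla F_b=\eta\,\mathbb E_x[u\,e\cos(\gamma+\eta e^\top y)\,\phi]-\tfrac2{\sqrt p}\mathbb E_x[u\sin(\gamma+\eta e^\top y)\,\phi'\,x].$$
The second term is at most $C\ell$ by (5). In the first, take for $b(y)$ a maximizer in $\mathcal B$ and apply the definition of $\mathfrak n$ to each coordinate of $ue$. This gives $\Lambda\le\eta\mathfrak n+C\ell$. Item i now yields
$$\mathfrak n\le C(\eta\mathfrak n+\ell+\lambda).$$
Hence $\mathfrak n\le C\theta^2$ whenever $\eta$ is below a small constant.

Take $\gamma=0$ and $\eta=c\theta$, and use $|z-\eta^{-1}\sin\eta z|\le\eta z^2$. Bounding the difference in Hilbert–Schmidt norm, we find that the kernel
$$(e(x)^\top y)\,\phi(a(x)+b(y)+w)$$
has operator norm at most $C\theta^2/\eta+C\eta\le C\theta$. This remains true for $b=\zeta$, since the region $|\zeta(y)|>t$ has Hilbert–Schmidt norm at most $C/t$.

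Now exchange $x$ and $y$ and take adjoints. The kernel $(e(y)^\top x)\,\phi(\zeta(x)+a(y)+w)$ has norm at most $C\theta$, for all measurable $a(y)$ and $|e(y)|\le1$. Choose these, in countable dense sets, to nearly attain the supremum in ii. ∎

### 5.3. One frequency

For a function $\kappa(s,w)$, put
$$r(x,y)=\kappa\big(\xi(x)+\xi(y),w(x,y)\big),\qquad R_\kappa=\{r(x_i,y_j)\}_{i,j=1}^n.$$
For a function $g$, put $\bar g(s)=\mathbb Eg(s+\sigma N)$ and
$$\kappa_g(s,w)=g(s+w)-\bar g(s)-\bar g'(s)w.\tag{10}$$
We consider smooth $\kappa$ such that
$$\mathbb E\kappa(s,\sigma N)=0,\quad|\kappa|\le\frac{C(1+w^2)}t,\quad|\partial_w\kappa|\le C\Big(1+\frac{|w|}t\Big),\quad|\partial_s\partial_w\kappa|\le Ct.\tag{11}$$

**Proposition 1.** *i. If (11) holds with $t=1$, then $\mathbb E\|R_\kappa\|\le C\Delta$. This covers $\kappa_g$ for smooth $g$ with $|g''|\le1$.*

*ii. If $2\le t\le\sqrt p$ and both $tg$ and $g'$ are $t$-oscillating, then $\mathbb E\|R_{\kappa_g}\|\le C\Delta\,(t^{-1/50}+\sqrt\ell)$.*

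*Proof.* In case ii, $g$ has a primitive bounded by $t^{-2}$. Gaussian integration by parts gives $|\bar g|+|\bar g'|+|\bar g''|\le Ct^{-2}$. So (11) holds in both cases.

Given $y_j$, the sum $\sum_iw(x_i,y_j)^4$ has mean at most $Cn|y_j|^4/p^2$. Its deviation from this conditional mean has $L^2$ norm at most $C\sqrt n$. The largest of the $n$ deviations therefore has expectation at most $Cn$. With (11), this gives the first of the bounds
$$\mathbb E\max_j\sum_ir(x_i,y_j)^2\le\frac{Cn}{t^2},\qquad\max_i\|r(x_i,\cdot)\|_{L^2(y)}\le\frac{C\nu^2}t.\tag{12}$$
The second follows directly from (11). Define
$$\beta_q=\sup_{|u|=1}\Big\|\sum_iu_i\,r(x_i,y)\Big\|_{L^q(y)}.$$
Given $X$, the columns of $R_\kappa$ are independent, with $B_q=\beta_q$. In turn, $\beta_2$ is the norm of the operator whose independent columns are the $r(x_i,\cdot)\in L^2(y)$. We apply Lemma 1 at both levels.

*High frequencies: $t\ge p^{1/3}$.* Use Lemma 3.i with $\phi=tg$, $a=\xi$, $e=0$ and $\gamma=\pi/2$. Then $\nabla F_b=-2\ell\,\mathbb E_x[u\,g'(\xi(x)+b+w)x]$, so $\Lambda\le C\ell\theta$ by Lemma 3.ii. In the kernel $r$, the region $|\xi(y)|>t$ and the terms $\bar g+\bar g'w$ have Hilbert–Schmidt norm at most $Ct^{-2}$. The integral operator with kernel $r$ thus has norm at most
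$$C(\ell\theta+\lambda)/t\le C\theta'/\sqrt p,\qquad\theta'=\sqrt\ell+t^{-1/4}.$$
Two applications of (9), with (12), give
$$\mathbb E\beta_2\le\frac{C\sqrt{\log p}}t+C\theta'\sqrt{\frac np},\qquad\mathbb E\|R_\kappa\|\le\frac{C\sqrt{n\log p}}t+C\sqrt n\,\mathbb E\beta_2\le C\theta'\Delta .$$

*Low frequencies: $1\le t<p^{1/3}$.* Put $q=48+\log t$ and $\varepsilon=t^{-1/4}$. For $\|u\|_2\le1$, $b\in\mathbb R$ and $\zeta\in\{0,\xi\}$, we claim that
$$\big\|\mathbb E_x[u\,\partial_w\kappa(\zeta(x)+b,w)\,x]\big\|_q\le C\varepsilon.\tag{13}$$
For $t=1$, Hölder's inequality bounds this vector by $C(1+|y|/\sqrt p)$. In case ii we have $\ell\le t^{-1/2}$, so Lemma 3.ii gives (13) in $L^2$. By (5), the vector is $C\ell$-Lipschitz in $y$. Applying (4) to its norm proves (13), since $q\ell\le C\varepsilon$.

*Step 1: the mean.* This step is a central limit theorem for $w$; see [14] for a Stein kernel proof of such a theorem for log-concave vectors. Fix $s$. Stein's equation and its solution are
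$$wh-\sigma^2\partial_wh=\kappa,\qquad h(s,w)=\int_0^1\mathbb E\,\partial_w\kappa\big(s,vw+\sqrt{1-v^2}\,\sigma N\big)\,dv.\tag{14}$$
Gaussian integration by parts gives $|h|\le C(1+w^2)/t$. Writing primes for $\partial_w$, the equation then gives
$$|h'|+|\sigma^2h''+\partial_w\kappa|\le C(1+w^4)/t.$$
Apply (6) to $V=-2hx/\sqrt p$ for fixed $x$. Using (7) and $\|\mathbb E_yw\|_2\le C/\sqrt p$, we get
$$\mathbb E\kappa(s,w)=\operatorname{Cov}(T,\mathbb E_xh')+O\big(1/(t\sqrt p)\big).$$
The gradient of $\mathbb E_xh'$ is $-2p^{-1/2}\mathbb E_x[h''x]$. By (5) and (13), its $L^2$ norm is at most $C\varepsilon/\sqrt p$. The Poincaré inequality gives $|\mathbb E\kappa(s,w)|\le C\varepsilon/\sqrt p$, uniformly in $s$.

*Step 2: the partial mean.* Let $y'$ be an independent copy of $y$, and put
$$\bar r(x,y)=\mathbb E_{y'}\kappa\big(\xi(x)+\xi(y),w(x,y')\big).$$
For fixed $y$, apply Lemma 2 in the variable $x$ to $F(x,b)=\mathbb E_{y'}\kappa(b+\xi(y),w(x,y'))$. The gradient is controlled by (13). The mixed derivative is at most $Ct/\sqrt p$, by (5) and (11). So we may take $A=C\varepsilon/\sqrt p$. Step 1 bounds $\bar F$, and we obtain
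$$\|\bar r\|_{24}\le Cq\varepsilon/\sqrt p.\tag{15}$$

*Step 3: the bound on $\beta_2$.* Apply Lemma 2 to $F(y,b)=\mathbb E_x[u\,\kappa(\xi(x)+b,w)]$, with the same $A$. Here $\bar F(\xi(y))=\mathbb E_x[u\bar r]$. With (15), this gives $\|\mathbb E_x[ur]\|_{24}\le Cq\varepsilon/\sqrt p$ whenever $\|u\|_2\le1$. The same bound with $x$ and $y$ exchanged controls $B_{12}$ for the columns $r(x_i,\cdot)$. By (8) and (12),
$$\mathbb E\beta_2\le Cq\varepsilon\,\Delta/\sqrt n.$$

*Step 4: the bound on $\beta_{24}$.* Fix $X$ and a unit vector $u$. Let $F(y,b)=\sum_iu_i\kappa_i$, where $\kappa_i=\kappa(\xi(x_i)+b,w(x_i,y))$. Then
$$|\nabla_yF|\le\frac{2\|X\|}{\sqrt p}\Big(\sum_iu_i^2(\partial_w\kappa_i)^2\Big)^{1/2},\qquad\|\partial_w\kappa_i\|_{L^q(y)}\le C(1+q\nu/t)\le C\nu.$$
Similarly, $|\nabla_y\partial_bF|\le Ct\|X\|/\sqrt p$. By Minkowski's inequality, Lemma 2 applies with $A=C\nu\|X\|/\sqrt p$. Hence
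$$\beta_{24}\le\frac{Cq\nu\|X\|}{\sqrt p}+\Big(\sum_i\|\bar r(x_i,\cdot)\|_{L^{24}(y)}^2\Big)^{1/2},$$
and (15) gives $\mathbb E\beta_{24}\le Cq\Delta/\sqrt n$.

Finally, Hölder's inequality gives $\beta_{12}\le\beta_2^{1/11}\beta_{24}^{10/11}$. So $\mathbb E\beta_{12}\le Cq\,t^{-1/44}\Delta/\sqrt n$. By (8) and (12), $\mathbb E\|R_\kappa\|\le Ct^{-1/50}\Delta$. ∎

### 5.4. Proof of Theorem 1

The matrix $K-\hat K$ has zero diagonal. It is therefore four times the average of its restrictions to $I\times I^c$, over uniformly random subsets $I$. Split each restriction into $k^2$ blocks according to the classes. The block $(a,b)$ is distributed as a submatrix of $R_{\kappa_g}$, where
$$g(s)=f(\tau_{ab}+s/\sqrt p).\tag{16}$$
By rescaling, it suffices to prove $\mathbb E\|R_{\kappa_g}\|\le C\Delta$ when $\omega(g,h)\le h$ for $p^{-1/2}\le h\le1$.

Choose a smooth even $\rho$ supported in $[-\frac12,\frac12]$, with $\int\rho=1$ and $\int s^2\rho=0$. Put $\rho_t(s)=t\rho(ts)$, and let $t_0$ be the largest power of two not exceeding $\sqrt p$. Then
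$$g=g*\rho+\sum_{t=2,4,\dots,t_0}g_t+(g-g*\rho_{t_0}),\qquad g_t=g*(\rho_t-\rho_{t/2}).$$
If $\chi$ is even, has integral zero and is supported in $[-h,h]$, then $|g*\chi|\le\omega(g,h)\int|\chi|$. In particular $|(g*\rho)''|\le C$, and Proposition 1.i handles the first term.

Next, $\rho-\rho_{1/2}=\chi''$ for an even $\chi$ supported in $[-1,1]$ with $\int\chi=0$. So $g_t=G_t''$, where $G_t=g*(t^{-1}\chi(t\,\cdot))$. The bound above gives $|G_t^{(j)}|\le Ct^{j-3}$ for $j=0,2,4$. Landau's inequality extends it to $j=1,3$. Thus Proposition 1.ii applies to $g_t/C$, and
$$\sum_{t=2,4,\dots,t_0}\Big(t^{-1/50}+(t/\sqrt p)^{1/2}\Big)\le C.$$

The last term is bounded by $C\omega(g,1/t_0)\le C/\sqrt p$. Its matrix has expected Frobenius norm at most $Cn/\sqrt p$. Since $\kappa_g$ is linear in $g$, the proof is complete. ∎

### 5.5. Proof of Theorem 3

We use the same reduction to $R_{\kappa_g}$. Both $|(g*\rho)''|$ and $|g-g*\rho|$ are at most $C\omega(g,1)$. By Proposition 1.i, it remains to prove $\mathbb E\|R_{\kappa_g}\|\le C\Delta$ for Borel $g$ with $|g|\le1$. By dominated convergence, the set of such $g$ obeying this bound is closed under pointwise limits. So we may assume $g$ smooth and compactly supported.

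The solution (14) is $h=h_0-\bar g'(s)$, where
$$h_0=\int_0^1\mathbb Eg'\big(s+vw+\sqrt{1-v^2}\sigma N\big)dv.$$
Stein's classical bounds for bounded test functions give $|h_0|+|\partial_wh_0|\le C$ [18, Ch. 3]. Two Gaussian integrations by parts give $|(\partial_s-\partial_w)h_0|\le C\int_0^1\frac{1-v}{1-v^2}dv$. Hence $h$, $\partial_sh$ and $\partial_wh$ are bounded by $C$.

We use the Malliavin–Stein integration by parts of Nourdin and Peccati [18]. Write $y=\mathcal G(z)$ and $J=\nabla\mathcal G$. With $z'$ an independent copy of $z$, put
$$B(z)=\int_0^1\mathbb E_{z'}J\big(vz+\sqrt{1-v^2}z'\big)dv,\qquad\Gamma=JB^\top.$$
Then $\|B\|\le L$. Let $\delta(A)=z^\top A-\operatorname{div}A$. For fixed $e\in\mathbb R^p$, the multivariate form of (14) reads $\delta(B^\top e)=e^\top(y-m)$. Moreover
$$\nabla(B^\top e)=\int_0^1\frac v{\sqrt{1-v^2}}\,\mathbb E_{z'}\big[J(vz+\sqrt{1-v^2}z')^\top e\,z'^\top\big]dv,$$
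so $|\nabla(B^\top e)|_F\le L|e|$ by Bessel's inequality.

For $F(z)\in\mathbb R^p$, define
$$\mathcal DF=\delta(B^\top F)=(y-m)^\top F-\operatorname{tr}(\nabla F\,B^\top).$$
Meyer's inequality states that $\|\delta(A)\|_q\le C_q(\|A\|_q+\|\nabla A\|_q)$ for $1<q<\infty$, with $C_q$ independent of the dimension [19, §1.5]. Therefore
$$\|\mathcal DF\|_q\le C(\|F\|_q+\|\nabla F\|_q),\qquad q\in\{2,12\}.\tag{17}$$

Evaluate $h$ at $(\xi(x)+\xi(y),w)$. The chain rule and (14) give
$$r=\mathcal D\Big(-\frac{2hx}{\sqrt p}\Big)+E,\qquad E=h\,\mathbb E_yw+\Big(\frac4px^\top\Gamma x-\sigma^2\Big)\partial_wh-\frac4py^\top\Gamma x\,\partial_sh.$$
We claim that $\|E\|_2\le C/\sqrt p$. For the first and last terms, this follows from $\|\Gamma\|\le L^2$ and the independence of $x$ and $z$. For the middle term, (5) gives $\|x^\top\Gamma x-\operatorname{tr}C_x\Gamma\|_2\le C\sqrt p$. In addition,
$$\operatorname{tr}C_x\Gamma=(y-m)^\top C_x(y-m)-\mathcal D\big(C_x(y-m)\big).$$
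By (5) and (17), this is within $C\sqrt p$ of $\operatorname{tr}C_xC_y$ in $L^2$, which proves the claim. The matrix of errors $E$ thus has Frobenius norm at most $Cn/\sqrt p$ in $L^2$.

Given $X$, the remaining matrix has independent columns. By (12) with $t=1$ and the bound on $E$, its largest column norm is at most $C\Delta$ in $L^2$. The inner product of a column with a unit vector $u$ is $\mathcal DF$, where
$$F=-\frac2{\sqrt p}\sum_iu_ih_ix_i,\qquad\nabla F=\frac4p\sum_iu_ix_i\,(\partial_wh_i\,x_i-\partial_sh_i\,y)^\top J,$$
and $h_i$ is $h$ evaluated at $x=x_i$. So
$$|F|+|\nabla F|_F\le C\frac{\|X\|}{\sqrt p}\Big(\nu+\frac{|y|}{\sqrt p}\Big).$$
By (17), $B_{12}\le C\nu\|X\|/\sqrt p$. Now (8) gives $\mathbb E\|R_{\kappa_g}\|\le C\Delta$.

The same argument with $h_0$ in place of $h$ bounds the off-diagonal part of $K-H$. Its diagonal is at most $2\sup|f|$. ∎

### 5.6. Proof of Theorem 2

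*Sufficiency.* Suppose first that $f$ vanishes within a fixed distance of all the $\tau_{ab}$. Then (16) satisfies $|g(s)|\le C_D|s/\sqrt p|^D$ for all large $D$. So $\mathbb E|K-\hat K|_F$ decays faster than any power of $p$.

We may therefore multiply $f$ by a smooth cutoff, compactly supported in $(0,\infty)$ and equal to one near the range of the $\tau_{ab}$. This preserves (3), by uniform continuity of $f$, and it preserves the Hölder condition. Items i and ii then follow from Theorem 1. For iii, note that $K=\hat K$ for affine $f$.

*Necessity.* Fix a compact interval $I\subset(0,\infty)$, on which constants may now depend. Define
$$\mathcal E(\tau,h)=\inf_{Q\text{ affine}}\frac1h\int_{\tau-h}^{\tau+h}|f-Q|,\qquad\mathcal E(h)=\sup_{\tau\in I}\mathcal E(\tau,h).$$
Take $n=p$ and $x_i\sim\mathcal N(0,\frac\tau2I_p)$ with $\tau\in I$. Let $A$ be any matrix of the form allowed in the theorem.

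Condition on all the norms. Then
$$\sqrt p\,\big(|x_1-x_j|^2/p-\tau\big)=\xi(x_1)+\xi(x_j)-\frac{2|x_1||x_j|}{p}U,$$
where $U$ has density proportional to $(1-u^2/p)_+^{(p-3)/2}$. With probability at least $1/2$, both $|\xi(x_1)|$ and $|\xi(x_j)|$ are at most $C$. On that event and for large $p$, the left side has conditional density at least $c$ on $[-1,1]$. Moreover $A_{1j}$ is an affine function of it. Bounding the operator norm below by the norm of the first row,
$$\mathbb E\|K-A\|\ge\frac1{\sqrt n}\sum_{j\ge2}\mathbb E|K_{1j}-A_{1j}|\ge c\sqrt n\,\mathcal E(\tau,p^{-1/2}).\tag{18}$$

Choose $\tau=\tau_p$ to nearly maximize the right side. The three assumed rates imply that $\mathcal E(h)$ is $o(h)$, $O(h^{1+\alpha})$ and $o(h^2)$ respectively, along $h=p^{-1/2}$. Since $h\mathcal E(h)$ is nondecreasing, the same holds as $h\to0$.

We finish with the classical Campanato argument. The kernels $\rho_t-\rho_{t/2}$ and $\rho_t''$ annihilate affine functions. Hence, on $I$,
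$$|f*(\rho_t-\rho_{t/2})|\le C\mathcal E(1/t),\qquad|(f*\rho_t)''|\le Ct^2\mathcal E(1/t).$$
By continuity $f*\rho_t\to f$. Summing from $t=1/h$ gives
$$|f(s+h)-2f(s)+f(s-h)|\le C\sum_{j\ge0}\mathcal E(2^{-j}h)\qquad(s\pm h\in I).$$
So the second differences are locally uniformly $o(h)$, $O(h^{1+\alpha})$ and $o(h^2)$ respectively. The first condition is (3). For continuous $f$, the second characterizes a locally $\alpha$-Hölder derivative, and the third forces $f$ to be affine [21, Ch. 2]. ∎

### 5.7. Proof of Corollary 1

By (4) with $q\asymp\log n$, we have $\max_i|\xi(x_i)|\le C\log n$ with probability tending to one. Under the hypothesis of [1], $|x_i|$ has Gaussian tails around its mean, and the bound improves to $C\sqrt{\log n}$.

*Item i.* The diagonal error is $f(\tau)-f_{aa}(s_{ii})+f'(\tau)(s_{ii}-\tau)$. It tends to zero in probability, uniformly in $i$.

For the off-diagonal part, fix $\eta>0$. Write $f$ as its tangent at $\tau$, plus a function vanishing near $\tau$, plus a $C^1$ function $f_1$ with $f_1'(\tau)=0$ and $|f_1'|\le\eta$. The tangent produces no error. The second part is negligible, as in Section 5.6. For $f_1$, Theorem 1 gives $\mathbb E\|K-\hat K\|\le C\eta$.

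It remains to bound the off-diagonal part of $\hat K-H$ for $f_1$. It corresponds to $\kappa=\bar g'(s)w$, with $|\bar g'|+|\bar g''|\le C\eta/\sqrt p$. Proposition 1.i bounds its expected norm by $C\eta$. Now let $\eta\to0$.

For the rank, Gaussian integration by parts gives $|\bar g^{(j)}(s)|\le C\sigma^{-j}\sqrt{j!}$ on $|s|\le C\log n$. On this interval, the Taylor polynomial of $\bar g$ of degree $d-1$ has error at most $(C\log n)^d/\sqrt{d!}$. This is below $n^{-2}$ for some $d=O(\log^2n)$. Evaluated at $\xi(x_i)+\xi(x_j)$, the polynomial has rank at most $d$ on each class block.

*Item ii.* Put $w_{ij}=w(x_i,x_j)$ and $d_{ij}=\psi_i+\psi_j+w_{ij}/\sqrt p$. With probability tending to one, for all $i\ne j$,
$$\begin{aligned}K_{ij}={}&f(\tau)+f'(\tau)d_{ij}+\tfrac12f''(\tau)\big[(\psi_i+\psi_j)^2+4\Sigma_{ij}\big]\\&+f''(\tau)(\psi_i+\psi_j)\frac{w_{ij}}{\sqrt p}+\frac{f''(\tau)}{2p}(w_{ij}^2-\sigma_{ab}^2)+O(|d_{ij}|^3).\end{aligned}$$
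Consider the three matrices on the second line, with zero diagonal. The first has norm at most $C\max_i|\psi_i|\,\|X\|^2/p$. The third has Frobenius norm $O_{\mathbb P}(n^{-1/2})$.

The second has norm $O_{\mathbb P}(n^{-1/2})$, by Proposition 1.i with $\kappa=w^2-\sigma^2$. For $t=1$, that proof uses Assumption 2 only in Step 1. Here Step 1 is replaced by the direct computation $\mathbb Ew^2=\sigma^2+O(1/p)$.

On the diagonal, $d_{ii}=-\tau$, so the first line equals $f(0)-c_f+O(\psi_i^2+1/p)$. Conjugating by $P$ removes the terms that depend on at most one index. The bounds on $\max_i|\xi(x_i)|$ then give the two stated rates. ∎

## 6. CONCLUSION

For mixtures with a Poincaré inequality, bounded means and non-degenerate covariances, second differences of the kernel function control the linearization error in operator norm. For continuous kernels of polynomial growth and $n\asymp p$, Zygmund smoothness is necessary and sufficient for the expected error to vanish on all such mixtures. The rates $n^{-\alpha/2}$ characterize the classes $C^{1,\alpha}$ in the same way. For Lipschitz images of Gaussian vectors, the structure of the kernel below the scale $p^{-1/2}$ plays no role in the bound. We have not located the isolated eigenvalues of the new equivalent, which is the next step toward predicting clustering performance with rough kernels.
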